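# AIXI, but it can be talked into anything

Claude

*Autonomous unpublished manuscript*

## Abstract

AIXI is the Bayes-optimal reinforcement learner for a universal prior, and that prior depends on a choice of universal Turing machine. Leike and Hutter (2015) built machines for which AIXI fails at bandits, Markov decision processes and sequence prediction. They left open whether a better machine would make it succeed. We show that none does. Fix any universal prior and any computable environment with some minimum amount of noise at each step. For every computable policy $\pi$ whose value stays above a fixed positive level, with probability at least $2^{-K(\pi)-O(1)}$, AIXI follows $\pi$ at all but $O(K(\pi))$ steps of its life. The constants do not depend on the horizon, the discounting or the tie-breaking. So every AIXI has linear regret in every computable Bernoulli bandit with unequal means in $(0,1)$, and every geometrically discounting AIXI mispredicts 99% of some periodic sequence. The proof builds on an observation of Cohen, Hutter, Bengio and Russell (2024) about unprecedented events. We also show that normalizing the prior does not rescue the agent.

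## 1 Introduction

Put an agent in front of two levers. The left one always pays 1, and the right one always pays 1/100. A nearby screen shows a fair coin flip at every step, which has nothing to do with the levers. There are no traps, and nothing ever changes. One would expect a patient agent with unlimited computation to end up pulling the left lever.

The standard model of such an agent is AIXI (Hutter, 2005), which maximizes expected reward under a mixture of all lower semicomputable environments. Leike and Hutter (2015) asked whether AIXI succeeds in every bandit, every ergodic Markov decision process (MDP), every partially observable MDP, and every sequence prediction task. They showed that a positive answer would need some assumption about the universal machine, because a "dogmatic" machine can convince AIXI that departing from a given policy is disastrous. They proposed that such machines be excluded as unnatural, and asked what a natural machine should satisfy. Is there *any* machine for which AIXI passes these tests?

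There is not. For every universal prior, with positive probability, AIXI eventually pulls only the right lever. With positive probability it ends up alternating between the levers instead, or tapping out the primes. Each computable policy $\pi$ is its eventual fate with probability at least a constant times $2^{-K(\pi)}$. The coin flips alone decide which fate it meets.

Our starting point comes from a different problem. Cohen et al. (2024) showed that a small KL budget lets an optimizer escape from a Bayesian imitator. They pair every model with one that behaves identically until an unprecedented event and then switches. Earlier data cannot separate the two, so the switched models keep a fixed share of the posterior.

We apply that idea to the optimizer's own beliefs, in four steps. **(1)** "The noise has just spelled out a program" is a single simple event, however long the program is. **(2)** When it first occurs, a constant share of the posterior goes to any simple hypothesis about what follows, and that hypothesis can read the program off the history. **(3)** One such hypothesis says that disobeying the program ends the world, and it withdraws this threat whenever the prior assigns enough mass to surviving disobedience. **(4)** With each withdrawal it bets against that mass. The prior can only lose a bounded number of these bets, after which the agent obeys.

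Step (3) uses the fact that universal priors are semimeasures. In Section 6 we give a second, qualitative argument that also applies to normalized priors.

## 2 Related work

Hutter (2002) showed that a Bayes-optimal agent is self-optimizing when its model class admits a self-optimizing policy. This covers a mixture of ergodic MDPs with a growing horizon, but it does not cover AIXI placed in such an MDP. Hutter (2009, Section 5) surveys the open questions about AIXI's optimality. Impatient Bayesians have long been known to settle on the wrong arm (Rothschild, 1974). Our bounds are uniform in the agent's patience.

Two results are closest to ours. Leike and Hutter (2015, Theorem 7) start from a policy and construct a prior that enforces it. Orseau (2010, 2013; see also Leike, 2016) starts from an arbitrary prior and constructs an environment which makes exploration unrewarding for a long time, and which changes once the agent has stopped exploring. His construction essentially disposes of general partially observable environments, but it says nothing about a given bandit, a given ergodic MDP, or a passive sequence. In our main theorem the prior, the environment and the policy are all given in advance, and the bound is quantitative.

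The switching construction is taken from Cohen et al. (2024). Earlier forms appear in Chernov et al. (2007), for a switch at a fixed time, and in Cohen and Hutter (2020). Ebtekar and Cohen (2026) use it to make AIXI avoid novelty, by adding a large negative reward to its model. We leave the agent unchanged. Hou (2026) bounds the length of a prompt that brings Solomonoff's forecast of the next $H$ bits close to a target. That result concerns a passive predictor over a finite horizon, whereas we need to control off-policy beliefs forever.

Several smaller ingredients are also borrowed. Martin et al. (2016) interpret the missing mass of a semimeasure as death. Waiting for a predictor to commit and then contradicting it goes back to Putnam (1963); for related work on the universal semimeasure, see Lattimore et al. (2011) and Bauwens and Kuznetsov (2026). Bounding the number of times a learner can be surprised underlies both locking sequences (Blum and Blum, 1975) and reputation effects (Fudenberg and Levine, 1989). The punishments in Section 6 are Orseau's.

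## 3 Notation and preliminaries

Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and percepts. Each percept $o$ carries a reward $r(o)\in[0,1]$. A history is a string $h=a_1o_1\dots a_to_t$, of length $|h|=t$, and $\varnothing$ is the empty history. A policy maps histories to actions. Logarithms are binary.

An *environment* $\mu$ gives a probability distribution $\mu(\cdot\mid ha)$ on $\mathcal O$ for every $h$ and $a$. We write $\mu(y\mid h)$ for the product of these probabilities along a continuation $y$ of $h$, and $\mu(y)=\mu(y\mid\varnothing)$. We call $\mu$ *noisy* if $\mu(o\mid ha)<1$ always, and *$\eta$-noisy*, for a rational $\eta\in(0,1)$, if $\mu(o\mid ha)\le1-\eta$ always.

A *semi-environment* is a function $\rho$ from histories to $[0,1]$ with $\sum_o\rho(hao)\le\rho(h)$ for all $h$ and $a$. We abbreviate "lower semicomputable" to l.s.c. and "computably enumerable" to c.e.

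**Definition 1 (Universal prior).** A universal prior is an l.s.c. semi-environment $\xi$ such that for every l.s.c. semi-environment $\rho$, there is a $c>0$ with $\xi\ge c\rho$.

This includes the prior of every universal chronological machine, and every mixture of all l.s.c. semi-environments with positive l.s.c. weights. A universal prior is positive on every history.

A *discount* is an array $\gamma(t,n)\ge0$ with $\sum_{n\ge1}\gamma(t,n)=1$ for each $t\ge0$. It gives the weight that the agent places, after $t$ steps, on the reward $n$ steps ahead. This covers geometric discounting, moving horizons, growing horizons and finite lifetimes (extended arbitrarily past the end of life). It need not be computable.

**Definition 2 (Value).** Let $Y^\pi_n(h)$ be the set of length-$n$ continuations of $h$ whose actions are chosen by $\pi$, and let $r(y)$ be the last reward in $y$. Then
$$W^\pi_\xi(h)=\sum_{n\ge1}\gamma(|h|,n)\sum_{y\in Y_n^\pi(h)}\xi(hy)\,r(y).$$
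The value $V^\pi_\mu(h)$ is the same sum with $\mu(y\mid h)$ in place of $\xi(hy)$. We call $\pi$ *$v$-rewarding* if $V^\pi_\mu(h)\ge v$ for all $h$.

If all rewards are at least $v$, then every policy is $v$-rewarding.

**Definition 3 (AIXI).** Let $W^*_\xi(h,a)=\sup\{W^\pi_\xi(h):\pi(h)=a\}$. An AIXI policy is any policy $\pi^*$ such that $\pi^*(h)$ maximizes $W^*_\xi(h,\cdot)$ for every $h$.

The usual division by $\xi(h)$ does not change the maximizer. Since rewards are at most 1,
$$W^*_\xi(h,a)\le\sum_o\xi(hao).\tag{1}$$

Let $P_h$ be the law of the future when $\pi^*$ interacts with $\mu$ starting from $h$. Let $D_\pi$ count the steps after $h$ at which $\pi^*$ and $\pi$ choose different actions on the current history. AIXI *adopts* $\pi$ if $D_\pi<\infty$.

Finally, fix a universal prefix machine, which need not be related to $\xi$. Its domain $\mathcal P$ is a c.e. prefix-free set of binary strings. The output of $p\in\mathcal P$ is read as the index of a partial computable function $\varphi_p$ on histories, and $K(f)=\min\{|p|:\varphi_p=f\}$. An *event* $E$ is a decidable set of histories, and $K(E)$ is the complexity of its indicator. We say $E$ *first occurs* at $h$ if $h\in E$ and no proper prefix of $h$ is in $E$.

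## 4 Formal results and discussion

First we check how much a well-chosen prior can achieve. The following is a variant of Leike and Hutter's dogmatic prior.

**Proposition 1 (A prior can favor the truth).** Let $\mu$ be computable, let $\pi$ be computable and $v$-rewarding with $v>0$, and let $\varepsilon\in(0,1)$. There is a universal prior for which $P_\varnothing(D_\pi=0)\ge1-\varepsilon$.

*Proof.* Let $\rho$ equal $\mu$ on histories that follow $\pi$, and 0 elsewhere. Take any universal $\xi$ and a rational $\alpha>0$ with $\alpha/\varepsilon<(1-\alpha)v$, and use the prior $(1-\alpha)\rho+\alpha\xi$. When $\pi$ acts in $\mu$, the ratio $\xi(h)/\mu(h)$ is a nonnegative supermartingale starting at most at 1. So it never exceeds $1/\varepsilon$, with probability at least $1-\varepsilon$. On such paths, following $\pi$ is worth at least $(1-\alpha)v\mu(h)$, while by (1) any other action is worth at most $\alpha\mu(h)/\varepsilon$. ∎

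So a lower bound on the probability of failure must depend on the prior. If $\mu$ is deterministic, the probability in Proposition 1 equals 1, so some noise is needed too. Our main theorem says that any amount will do.

**Theorem 1 (Every prior can be captured).** Let $\xi$ be a universal prior, $\mu$ a computable environment, and $v>0$. The following hold for every discount, every AIXI policy, and every computable $v$-rewarding policy $\pi$.

**(a)** If $\mu$ is noisy, then $P_h(D_\pi<\infty)>0$ for every history $h$.

**(b)** If $\mu$ is $\eta$-noisy, there is a constant $d$, depending only on $\xi,\mu,\eta$ and $v$, such that whenever an event $E$ first occurs at $h$,
$$P_h\Big(D_\pi\le d\,\big(K(\pi)+2^{K(E)}\big)\Big)\ \ge\ 2^{-K(\pi)-d\,2^{K(E)}}.$$

Taking $E$ to be the set of all histories gives the bound in the abstract:
$$P_\varnothing\big(D_\pi\le d'(K(\pi)+1)\big)\ge2^{-K(\pi)-d'}.\tag{2}$$
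The history $h$ is arbitrary, so it could be a long expert demonstration. The proof is in Appendices A to C.

**Proof Outline.** Read the percepts after $h$ as an arithmetic code. With probability about $2^{-K(\pi)}$, they spell a shortest program for $\pi$, ending at some history $g$.

Consider the following hypothesis $\tau$ about what comes after $g$. If the agent obeys $\pi$, then $\tau$ predicts as $\mu$ does. If the agent disobeys, $\tau$ searches for a percept to which $\xi$ itself gives mass above a small threshold. If it finds one, it predicts $\mu$ conditioned on that percept *not* occurring. Otherwise it outputs nothing.

The switching construction gives $\tau$ posterior weight about $2^{-K(E)}$ at $g$, whatever $\pi$ is. So obedience is worth a fixed amount, and by (1), AIXI disobeys only when the search succeeds. The threat is therefore never carried out on AIXI's path. Now draw the percepts from $\tau$. Each disobedience discards a fixed amount of $\xi$'s mass, so the expected number of disobediences is $O(2^{K(E)})$. These are the only steps at which $\tau$ differs from $\mu$, and at each one the likelihood ratio is at most $1/\eta$. □

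The theorem can be read as a KL bound that mirrors the one of Cohen et al. (2024). Condition $P_\varnothing$ on the event in (2). Since $\pi^*$ is deterministic, the resulting law is produced by changing only the environment, possibly incomputably. Its lifetime KL divergence from $P_\varnothing$ is at most $K(\pi)+d'$. Their optimizer spends a small budget to get away from a predictor, and our environment spends a small budget to take over an optimizer.

The coefficient of $K(\pi)$ in the exponent cannot be lowered. In the lever example, let $\pi_L$ pull the right lever exactly at multiples of $L$. AIXI can adopt at most one of these policies, so the probabilities sum to at most 1. But $K(\pi_L)\le\log L+2\log\log L+O(1)$ for $L\ge2$, so $\sum_L2^{-\alpha K(\pi_L)}=\infty$ for every $\alpha<1$.

Could a long record of good behavior make capture negligible? The bound in Theorem 1(b) does not involve the length of $h$. As Cohen et al. point out, simple unprecedented events keep arriving, and this gives the following, proven in Appendix C.

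**Proposition 2 (Experience gives no computable rate of protection).** In the setting of Theorem 1(b), let $\varepsilon(t)$ be a computable non-increasing sequence of positive rationals tending to 0. For all sufficiently large $t$ and every history $h$ of length $t$, we have $P_h(D_\pi<\infty)\ge\varepsilon(t)$.

For instance, after a long run of $t$ pulls of the left lever, the chance that AIXI will abandon it forever is still above $1/\log\log t$.

## 5 Bandits, MDPs and sequence prediction

We now answer Leike and Hutter's question for each class. Throughout, $\xi$ is an arbitrary universal prior.

**Bandits.** In a bandit, the law of the percept depends only on the current action. Let $m_a$ be the mean reward of arm $a$, and let $m^*=\max_am_a$.

**Corollary 1 (Linear regret).** Take a computable noisy bandit with an arm $a$ such that $0<m_a<m^*$. There are constants $c,C>0$ such that for every discount, every AIXI policy and every $T$, the expected regret after $T$ steps is at least $c\,(m^*-m_a)(T-C)$.

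*Proof.* The bandit is $\eta$-noisy for some $\eta$, and always pulling $a$ is $m_a$-rewarding under every discount. By (2), with probability at least $c$, the other arms are pulled at most $C$ times. The expected regret is at least $m^*-m_a$ times the expected number of pulls of $a$. ∎

This includes the undiscounted agent that knows its lifetime is $T$. It also includes guessing the flips of a coin with computable bias $b\in(0,1)\setminus\{1/2\}$, which is a bandit with means $b$ and $1-b$.

**Ergodic MDPs.** Here the state is the latest percept, and the initial state is fixed.

**Corollary 2 (Every stationary policy is a possible fate).** Take an MDP whose transition probabilities are computable and positive, with rewards not all zero. For every stationary policy $\pi$, with positive probability AIXI's average reward converges to the long-run average reward of $\pi$.

*Proof.* The MDP is noisy. Under any policy, each expected reward is at least the smallest transition probability times the largest reward. So Theorem 1 applies. Adoption is a countable union of events of the form "$y$ occurs, and $\pi$ is followed thereafter". On each of them, the ergodic theorem for the Markov chain of $\pi$ applies. ∎

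**Deterministic sequences.** If we may choose the instance, then failure is certain and no noise is required. For a binary sequence $z$, let $\mu_z$ return the percept *hit* when $a_t=z_t$ and *miss* otherwise, where $r(\text{miss})<r(\text{hit})=1$.

**Corollary 3 (Periodic sequences).** Fix a discount and an AIXI policy.

**(a)** If $r(\text{miss})>0$, there is a periodic $z$ on which AIXI is wrong at all but finitely many steps.

**(b)** Let $r(\text{miss})=0$, and let $L\ge2$ satisfy $\inf_t\sum_{n:\,L\mid t+n}\gamma(t,n)>0$. There is a periodic $z$ on which AIXI is wrong at all but finitely many of the steps not divisible by $L$.

The proof is in Appendix D. Geometric discounting satisfies the condition for every $L$, as does a moving horizon of at least $L$ steps. Some condition is necessary, since with horizon 1 and no reward for a miss, AIXI learns every computable sequence (Hutter, 2005, Section 6.2.2). For periodic $z$, the environment $\mu_z$ is a finite, deterministic, strongly connected partially observable MDP, so the corollary covers that class too.

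## 6 Priors that do not fear death

Is all this an artifact of missing probability mass? One could normalize $\xi$, or mix over proper environments only. The result need not be l.s.c., so Theorem 1 does not apply. Its qualitative conclusion survives, provided the environment can pay zero.

Call a discount *regular* if $\gamma(t,n)=\gamma_{t+n}/\Gamma_{t+1}$, where $\Gamma_t=\sum_{s\ge t}\gamma_s\in(0,\infty)$, and some computable integer function $H\ge1$ satisfies $\Gamma_{t+H(t)}/\Gamma_t\to0$. Geometric discounting is regular. So is $\gamma_s=s^{-2}$, whose horizon grows without bound.

**Theorem 2 (Capture by bad luck).** Let $\xi$ be any semi-environment that dominates every computable environment up to a constant factor, and define $\pi^*$ as in Definition 3 for a regular discount. Let $\mu$ be computable, and suppose some percept $o_0$ has $r(o_0)=0$ and $\mu(o_0\mid ha)>0$ for all $h,a$. Then $P_\varnothing(D_\pi<\infty)>0$ for every $v>0$ and every computable $v$-rewarding $\pi$.

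**Proof Outline.** Let $\nu$ behave like $\mu$, except that it answers disobedience with a long run of zero rewards. Following Orseau's reasoning, the agent provokes only finitely many such runs in $\nu$. Finitely many runs of zeros can also occur in $\mu$ by chance. □

The full proof is in Appendix E. For these priors, it gives linear regret in Bernoulli bandits with unequal computable means in $(0,1)$. It also gives Corollary 2 when some state pays zero, and Corollary 3(b).

## 7 Conclusion and limitations

No choice of universal machine makes AIXI succeed in every bandit, ergodic MDP or sequence prediction task. Excluding dogmatic priors does not help, because noise alone can make any universal prior act dogmatically. Guarantees of eventual success must come from changing something else, such as the model class (Hutter, 2002) or the decision rule (Leike et al., 2016).

The main limitation is the size of the constants. The probability of capture may be astronomically small, and Proposition 1 shows that in any one environment a suitable prior makes it as small as we like. We also do not know whether the dependence on $K(E)$ in Theorem 1(b) can be improved.

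Two further limitations concern scope. We assume that the true environment is computable, so we do not treat bandits with incomputable means. And for normalized priors, we need the possibility of zero reward, and we give no quantitative bound.

## A Switching at an enumerable event

We need two extensions of the construction of Cohen et al. (2024). The switching set is only c.e. Also, the new model must know the order of magnitude of $\xi$ at the switch, in order to set its threshold. Their bound pays for such a number with a complexity term. We obtain it at constant cost by splitting the mass into dyadic layers.

**Lemma 1 (Switching with a known scale).** Let $i$ range over a c.e. set, with computable rational weights $w_i>0$ summing to at most 1. Let $S_i$ be uniformly c.e. prefix-free sets of histories. For $g\in S_i$ and $j\ge0$, let $\nu_{i,g,j}$ be uniformly l.s.c. semi-environments. Then there is a $c>0$ such that
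$$\xi(gy)\ge c\,w_i\,2^{-j}\,\nu_{i,g,j}(y)$$
for all $i$, all $g\in S_i$, all $j$ with $2^{-j}<\xi(g)$, and all $y$.

*Proof.* For $g\in S_i$, put
$$f_{i,g}(y)=\sum_{j:\ 2^{-j}<\xi(g)}2^{-j-1}\nu_{i,g,j}(y).$$
The condition on $j$ is c.e., so the $f_{i,g}$ are uniformly l.s.c. semi-environments. Summing the geometric series gives $f_{i,g}(\varnothing)\le\xi(g)$.

Let $S_i^n$ be the finite subset of $S_i$ enumerated by stage $n$. Define $\rho_i^n$ as follows.

- For $g\in S_i^n$ and any $y$, let $\rho_i^n(gy)=f_{i,g}(y)$.
- If $x$ is neither a prefix nor an extension of a member of $S_i^n$, let $\rho_i^n(x)=0$.
- On the finitely many proper prefixes of members of $S_i^n$, working backward, let $\rho_i^n(x)=\max_a\sum_o\rho_i^n(xao)$.

By backward induction, $\rho_i^n\le\xi$ on prefixes of members of $S_i^n$. In particular $\rho_i^n(\varnothing)\le1$, so the $\rho_i^n$ are uniformly l.s.c. semi-environments. A newly enumerated member is incomparable with the old ones, so it leaves the values on their extensions unchanged. Another backward induction then gives $\rho_i^n\le\rho_i^{n+1}$.

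Therefore $\rho=\sum_iw_i\sup_n\rho_i^n$ is an l.s.c. semi-environment, and $\xi\ge2c\rho$ for some $c>0$. Keeping a single term of $f_{i,g}$ proves the claim. ∎

## B A threat that is never carried out

Let $\mu$ be computable and noisy. Given a history $g$, a partial computable function $\varphi$ and a rational $\theta>0$, define $\tau=\tau_{g,\varphi,\theta}$ recursively, starting from $\tau(\varnothing)=1$. Given $\tau(y)$ and an action $a$, first compute $\varphi(gy)$.

- If $\varphi(gy)=a$, set $\tau(yao)=\tau(y)\,\mu(o\mid gya)$.
- Otherwise, run a fixed dovetailing search for a percept $o^*$ with
$$\xi(gyao^*)>\theta\,\tau(y).\tag{3}$$
For the first one found, set
$$\tau(yao)=\tau(y)\,\frac{\mu(o\mid gya)\,\mathbf 1[o\ne o^*]}{1-\mu(o^*\mid gya)}.$$

If either computation fails to halt, then $\tau$ is 0 on every $yao$ and all its extensions.

When all the computations along $y$ halt, they yield $\tau(y)$ as a computable real. So (3) is semidecidable, and the search halts exactly when a suitable $o^*$ exists. Hence $\tau$ is an l.s.c. semi-environment, uniformly in $g$, $\theta$ and a program for $\varphi$. There is no circularity: $\xi$ is fixed first, and $\tau$ calls a program that approximates it from below. The definition involves neither the discount nor $\pi^*$.

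**Lemma 2 (Bounded disobedience).** Let $\pi$ be computable and $v$-rewarding, and let $\tau=\tau_{g,\pi,\theta}$. Suppose that $\xi(gy)\ge\beta\tau(y)$ for all $y$, where $\beta v>|\mathcal O|\theta$. Then $P_g(D_\pi<\infty)>0$. If $\mu$ is also $\eta$-noisy, then $P_g(D_\pi\le N)\ge\eta^N/2$ for every integer $N\ge2\xi(g)/\theta$.

*Proof.* **Step 1: $\tau$ loses no mass on AIXI's actions.** Let $\tau(y)>0$ and $a=\pi^*(gy)$. For a continuation $y'$ of $gy$ that follows $\pi$, we have $\tau(yy')=\tau(y)\mu(y'\mid gy)$. With (1), this gives
$$\sum_o\xi(gyao)\ \ge\ W^*_\xi(gy,a)\ \ge\ W^\pi_\xi(gy)\ \ge\ \beta\,\tau(y)\,V^\pi_\mu(gy)\ >\ |\mathcal O|\,\theta\,\tau(y).\tag{4}$$
So some percept satisfies (3). Whether or not $a=\pi(gy)$, it follows that $\sum_o\tau(yao)=\tau(y)$. Hence there is a probability measure $Q$ on infinite continuations of $g$ with $Q(y)=\tau(y)$ for every $y$ that follows $\pi^*$.

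**Step 2: disobedience is rare under $Q$.** Let
$$M_n=\sum_{|y|=n,\ Q(y)>0}\xi(gy),$$
so that $M_0=\xi(g)$. Take $y$ in this sum and $a=\pi^*(gy)$. The children of $y$ contribute at most $\xi(gy)$ to $M_{n+1}$. If $a\ne\pi(gy)$, then the child $yao^*$ has $Q$-probability 0, and by (3) the others contribute at most $\xi(gy)-\theta Q(y)$. Thus
$$M_{n+1}\le M_n-\theta\,Q(\pi^*\text{ and }\pi\text{ disagree at step }n+1).$$
Since $M_n\ge0$, summing gives $\mathbb E_Q[D_\pi]\le\xi(g)/\theta$.

**Step 3: from $Q$ to $P_g$.** Since $Q(D_\pi<\infty)=1$, there is a $y$ for which the event $F_y$, "$y$ occurs and there is no later disagreement", has positive $Q$-probability. Then $\tau(y)>0$, so $\mu(y\mid g)>0$. The two laws have the same transitions at steps without disagreement. Therefore
$$P_g(F_y)=\frac{\mu(y\mid g)}{\tau(y)}\,Q(F_y)>0.$$

Now let $\mu$ be $\eta$-noisy. If $y$ follows $\pi^*$ and contains at most $N$ disagreements, then $\tau(y)\le\eta^{-N}\mu(y\mid g)$. Sum over such $y$ of length $n$ and let $n\to\infty$ to get $P_g(D_\pi\le N)\ge\eta^NQ(D_\pi\le N)$. By Markov's inequality, $Q(D_\pi\le N)\ge1/2$. ∎

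Inequality (4) is the only place in the proof of Theorem 1 where the definition of $\pi^*$ is used. It also holds for the finite-lifetime value of Hutter (2005), which counts rewards only on histories that survive to the end of life. So Theorem 1 covers that definition of AIXI as well.

## C Spelling a program with noise

Let $\mu$ be $\eta$-noisy, and fix an order on $\mathcal O$. For a history $h$, define closed intervals $I_h(y)$ as in arithmetic coding. Let $I_h(\varnothing)=[0,1]$. For each action $a$, divide $I_h(y)$ into consecutive intervals $I_h(yao)$ in the proportions $\mu(o\mid hya)$. The endpoints are uniformly computable, and $I_h(y)$ has length $\mu(y\mid h)\le(1-\eta)^{|y|}$.

For $p\in\mathcal P$, let $J_p$ be the open interval $(0.p,\ 0.p+2^{-|p|})$. These intervals are disjoint because $\mathcal P$ is prefix-free. Let $n(p)$ be the least $n$ with $(1-\eta)^n\le2^{-|p|-2}$. Say that $y$ *spells $p$ after $h$* if $|y|=n(p)$ and $I_h(y)\subset J_p$.

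**Lemma 3 (Spelling).** This relation is c.e. For each $h$, the continuations that spell a program form a prefix-free set, and each spells only one program. Under any policy acting in $\mu$ from $h$, the probability of spelling $p$ is at least $2^{-|p|-1}$.

*Proof.* Membership in $\mathcal P$ is c.e., and containment of the intervals is a pair of strict inequalities between computable reals.

Suppose $y$ spells $p$, $y'$ spells $p'$, and $y$ is a prefix of $y'$. The nonempty set $I_h(y')$ lies in $J_p\cap J_{p'}$. So $p=p'$, and then $y=y'$ because their lengths agree.

For a fixed policy, the intervals of the length-$n(p)$ continuations that follow it cover $[0,1]$. Their lengths are their probabilities, and each is at most $2^{-|p|-2}$. Every such interval that meets the open middle half of $J_p$ lies inside $J_p$. So those inside $J_p$ have total length at least $2^{-|p|-1}$. ∎

**Proof of Theorem 1(a).** Apply Lemma 1 with indices $k\ge1$ and
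$$w_k=\frac1{k(k+1)},\qquad S_k=\{h\},\qquad\nu_{k,h,j}=\tau_{h,\pi,2^{-j-k}}.$$
This gives one constant $c$ for all $k$. Choose $k$ so large that
$$\frac{c\,v}{k(k+1)}>|\mathcal O|\,2^{-k},\tag{5}$$
and choose any $j$ with $2^{-j}<\xi(h)$. Lemma 2 applies with $g=h$, $\beta=c\,w_k2^{-j}$ and $\theta=2^{-j-k}$. ∎

**Proof of Theorem 1(b).** For $q\in\mathcal P$, let $F_q$ be the set of histories $x$ such that $\varphi_q(x)=1$ and $\varphi_q(x')=0$ for every proper prefix $x'$. Let
$$G_q=\{xy:\ x\in F_q,\ y\text{ spells some program after }x\}.$$
The sets $F_q$ are uniformly c.e. and prefix-free. By Lemma 3, so are the sets $G_q$. Each $g\in G_q$ determines the spelled program $p(q,g)$, and the enumeration finds it.

Apply Lemma 1 with indices $(q,k)$, for $q\in\mathcal P$ and $k\ge1$, and with
$$w_{q,k}=\frac{2^{-|q|}}{k(k+1)},\qquad S_{q,k}=G_q,\qquad\nu_{(q,k),g,j}=\tau_{g,\ \varphi_{p(q,g)},\ 2^{-|q|-j-k}}.$$
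The weights sum to at most 1 by Kraft's inequality. They carry no charge for the program $p(q,g)$. The resulting constant $c$ depends only on $\xi$, $\mu$ and $\eta$. Fix $k$ satisfying (5).

Now let $q$ and $p$ be shortest programs for $E$ and $\pi$, so that $h\in F_q$. Suppose $y$ spells $p$ after $h$, and put $g=hy$. Let $j$ be the least integer with $2^{-j}<\xi(g)$, so that $j\ge1$ and $\xi(g)\le2^{1-j}$. By (5), Lemma 2 applies with
$$\beta=\frac{c\,2^{-|q|-j}}{k(k+1)},\qquad\theta=2^{-|q|-j-k},\qquad N=2^{|q|+k+2}\ge\frac{2\xi(g)}\theta.$$
So for each such $g$, the probability of at most $N$ disagreements after $g$ is at least $\eta^N/2$. There are at most $n(p)$ disagreements between $h$ and $g$. Lemma 3, applied to $\pi^*$, now gives
$$P_h\big(D_\pi\le n(p)+N\big)\ge2^{-K(\pi)-2}\,\eta^N.$$
Finally, $N=2^{k+2}2^{K(E)}$, and $n(p)$ is at most a constant depending on $\eta$ times $K(\pi)+1$. This is the stated bound for a suitable $d$. ∎

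**Proof of Proposition 2.** For $n\ge1$, let $T_n$ be the least $T$ with $\varepsilon(T)\le2^{-2^n}$. This sequence is computable and tends to infinity. The event $E_n=\{x:|x|=T_n\}$ has $K(E_n)\le2\log n+O(1)$.

Given $t$, take the least $n$ with $T_n\ge t$. Then $n\to\infty$ as $t\to\infty$. For $n\ge2$ we have $T_{n-1}<t$, so $\varepsilon(t)\le2^{-2^{n-1}}$. The event $E_n$ first occurs at every extension of $h$ of length $T_n$. Averaging Theorem 1(b) over these extensions gives $P_h(D_\pi<\infty)\ge2^{-K(\pi)-O(n^2)}$, which exceeds $2^{-2^{n-1}}$ for large $n$. ∎

## D Periodic sequences

**Proof of Corollary 3.** Let $\lambda$ be the probability measure that picks a nonempty binary word $x$ with probability $4^{-|x|}$ and outputs $xxx\dots$. It is computable, because words longer than $n$ have total weight $2^{-n}$. It gives positive probability to every finite prefix.

A history $h$ of length $t$ determines $z_{1:t}$. So setting $\mu(\text{hit}\mid ha)=\lambda(a\mid z_{1:t})$ defines a computable noisy environment. AIXI's trajectory in $\mu$ has the same law as its trajectory in $\mu_z$ with $z$ drawn from $\lambda$.

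Let $b(h)$ be obtained by approximating $\lambda(1\mid z_{1:t})$ to within $1/6$ and rounding to a bit. Then $b$ is computable, and $\lambda(b(h)\mid z_{1:t})\ge1/3$. For periodic $z$, the probabilities $\lambda(z_{1:t})$ decrease to a positive limit. So $\lambda(z_{t+1}\mid z_{1:t})\to1$, and $b(h)=z_{t+1}$ for all large $t$.

For (a), let $\pi(h)=1-b(h)$. This policy is $r(\text{miss})$-rewarding. For (b), let $\pi(h)=b(h)$ when $L$ divides $|h|+1$, and $\pi(h)=1-b(h)$ otherwise. This policy is $v$-rewarding with $v$ equal to a third of the infimum in the hypothesis.

By Theorem 1(a), AIXI adopts $\pi$ in $\mu$ with positive probability. So it adopts $\pi$ in $\mu_z$ for some periodic $z$. On that sequence, $\pi$ is eventually wrong at all the stated steps. ∎

## E Normalized priors

**Proof of Theorem 2.** For a regular discount, $\pi^*$ attains the optimal value. To see this, let $U(h)=\Gamma_{|h|+1}\max_aW^*_\xi(h,a)$. At $a=\pi^*(h)$, it satisfies the Bellman equation
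$$U(h)=\sum_o\big[\gamma_{|h|+1}\,r(o)\,\xi(hao)+U(hao)\big].$$
After $n$ substitutions the remainder is at most $\Gamma_{|h|+n+1}$, which tends to 0. So $W^{\pi^*}_\xi(h)=\max_aW^*_\xi(h,a)$.

Define a computable environment $\nu$ as follows. If the agent disagrees with $\pi$ at a step $t$ when no punishment is under way, then steps $t,\dots,t+H(t)-1$ form a *punishment*, during which the percept is always $o_0$. At all other steps, $\nu$ uses $\mu$'s distribution. Choose $c>0$ with $\xi\ge c\nu$, and let $Q$ be the law of $\pi^*$ acting in $\nu$. Under $Q$, the ratio $R(h)=\xi(h)/\nu(h)$ is a nonnegative supermartingale, so it converges almost surely to a finite limit.

Suppose a punishment begins at step $t$, after a history $h$ with $Q(h)>0$, and ends at the history $h'$. Then $\nu(h')=\nu(h)$. Put $\varepsilon_t=\Gamma_{t+H(t)}/\Gamma_t$.

At each future step, the continuations of $h$ that follow $\pi^*$ have total $\xi$-mass at most $\xi(h)$. At each step of the punishment, one of them is a prefix of $h'$. That one has mass at least $\xi(h')$ and reward 0. The steps after the punishment have total discount weight $\varepsilon_t$. On the other hand, following $\pi$ from $h$ provokes no punishment, so $V_\nu^\pi(h)=V_\mu^\pi(h)\ge v$. Hence
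$$c\,v\,\nu(h)\ \le\ W^\pi_\xi(h)\ \le\ W_\xi^{\pi^*}(h)\ \le\ \xi(h)-\xi(h')+\varepsilon_t\,\xi(h).$$
Dividing by $\nu(h)$ gives $cv\le R(h)-R(h')+\varepsilon_tR(h)$. On a path where $R$ converges, the right side tends to 0 as $t\to\infty$. So $Q$-almost surely there are finitely many punishments, and hence finitely many disagreements.

There is therefore a history $y$, with no punishment still under way at its end, such that the event $F_y$, "$y$ occurs and there is no later disagreement", has $Q(F_y)>0$. Since $o_0$ is always possible under $\mu$, we have $\mu(y)>0$. On $F_y$ the two environments agree after $y$, so $P_\varnothing(F_y)=Q(F_y)\,\mu(y)/\nu(y)>0$. ∎
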